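\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathrm D}
\newcommand{\Hs}{\mathring H^s}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}

\title{\bf Closed-Loop Poles and the Limits of Mean-Square Trajectory Prediction in Koopman--Nemytskii Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's Koopman--Nemytskii framework learns a family of closed-loop systems from $m$ snapshots. It leaves open what can be guaranteed for an error that is uniform along each trajectory and mean-square among trajectories. This paper determines the local minimax exponent of that error, and of the mean-square cost error, for the worst policy under nonadaptive sampling. The data are noise-free, the state kernel has Sobolev order $s>d/2+1$ in dimension $d$, and the system lies in a small kernel-norm ball around any nondegenerate, exponentially stable family.

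For state prediction with one policy or a sufficiently smooth policy kernel, the results are as follows, up to arbitrarily small powers of $m$. If $d\ge2$ and the samples do not concentrate at the equilibrium, the optimal rate is $m^{-(s-\theta/2)/d}$. Here $\theta$ is the maximum over policies of $d-1-\log|\lambda_1|/\log|\lambda_2|$, and $\lambda_1,\lambda_2$ are the two slowest closed-loop poles. The best nonadaptive design recovers the single-step rate $m^{-s/d}$ if and only if every closed-loop Jacobian $A$ at the equilibrium satisfies $|\det A|\ge|\lambda_1|^{2s+2}$. The lower bounds hold for all estimators and are attained by iterating the kernel EDMD state predictor. Trajectory data remove the loss for a single policy. In contrast, around a linear family whose slow subspaces sweep out an open set near the hardest policy, no adaptive scheme improves on the nonadaptive exponent.
\end{abstract}

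\section{Introduction}
A model for controller synthesis is often trained on single transitions and then queried along entire trajectories. For a plant $x_{t+1}=f(x_t,a_t)$ and policies $a=u(x|v)$, the object to be learned is the closed-loop family
\begin{equation}
x_{t+1}=F(x_t,v):=f(x_t,u(x_t|v)),\qquad x_t\in\X\subset\R^d,\quad v\in\V\subset\R^p .
\end{equation}
Tang \cite{tang} represents this family by the \emph{Koopman--Nemytskii operator} $T:\phi_x\otimes\varphi_v\mapsto\phi_{F(x,v)}$. Here $\phi$ is the feature map of a linear--radial kernel of Sobolev order $s$, and $\varphi$ is that of a policy kernel. The operator is estimated from $m$ snapshots by kernel extended dynamic mode decomposition (kernel EDMD).

The bounds stated in \cite[Th.~4.1--4.3]{tang} for state prediction and policy evaluation have order $m^{-(s-d/2)/(d+p)}$. They are uniform in the initial state, which costs $d/2$ derivatives, although the synthesis objective only averages over that state. Remark~4.1 of \cite{tang} proposes a ``reconciled'' error, with a supremum in time inside a mean square over trajectories, and leaves open how to obtain such a bound. This paper determines how many of the $d/2$ derivatives can be recovered.

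\subsection{Motivation: Where the trajectories go}
Consider $x^+=\operatorname{diag}(\lambda,\lambda^\sigma)x$ on a square, with $0<\lambda<1<\sigma$, sampled on a grid of mesh $\eta$. When $\lambda^{\sigma t}\approx\eta$, all states lie in a strip of width $\eta$ and length $R=\eta^{1/\sigma}$. One grid cell then holds a fraction $\eta/R$ of the trajectories. A model error of unit kernel norm hidden in this cell can have height $R\eta^{s-1}$. Its mean-square effect is
\[
(R\eta^{s-1})^2\,\eta/R=\eta^{2s-(1-1/\sigma)},
\]
which is much larger than the single-step value $\eta^{2s}$.

One would like to refine the grid along the strip. However, its direction is not known exactly before the data are seen, and it may change with the policy. These two obstacles lead to the lower bounds below.

\subsection{Contributions of this work}
We assume exact data and $s>d/2+1$. The unknown $F$ lies in a small ball of the reproducing kernel Hilbert space (RKHS), centered at a nondegenerate, exponentially stable family. The policy kernel has Sobolev order $r$. Rates are understood up to arbitrarily small powers of $m$.
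\begin{enumerate}
\item For nonadaptive sampling and the worst policy, the minimax rate is $m^{-\beta}$ with
\[
\beta=\min\Big\{\frac{s-\theta/2}{d},\ \frac rp-\frac12\Big\}
\]
(Theorems \ref{th:lower} and \ref{th:upper}). The number $\theta$ is an explicit function \eqref{eq:theta} of the closed-loop poles. We find it for both trajectory and cost prediction, with and without refinement of the samples near the equilibrium. The lower bounds hold around every such family, linear or not. The upper bounds need no contraction hypothesis on a Koopman operator.

\item Suppose that there is one policy, or that $r/p\ge s/d+1/2$. Without refinement, trajectories can be predicted at the rate $m^{-s/d}$ only if $d=1$, or $d=2$ and the two poles always have equal modulus. With the best nonadaptive design, this rate is possible exactly when $|\det A|\ge|\lambda_1|^{2s+2}$ for every policy.

\item If trajectories can be launched from the test distribution of states and policies, the reconciled error is $O(m^{-\min\{s/d,\,r/p\}})$ for all pole locations (Theorem \ref{th:traj}). This supplies the learning formulation sought in \cite{tang}.

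\item That improvement can fail when accuracy is required for every policy. Around a linear family whose slow subspaces sweep out an open set near the hardest policy, adaptive sampling has the same exponent as nonadaptive sampling (Theorem \ref{th:adaptive}).
\end{enumerate}

\subsection{Related works}
\paragraph{Kernel EDMD.}
Uniform fill-distance bounds are due to K\"ohne et al.\ \cite{kohne}, and bounds proportional to the distance from the equilibrium to Bold et al.\ \cite{bold}. The linear--radial kernel comes from Tang and Ye \cite{tangye}. The closest later work is \cite{tangRKBS}, which gives uniform prediction bounds on these spaces. For flows, it also bounds the essential spectral radius of the Koopman operator by $|\lambda_1|^{s+1}|\det A|^{-1/2}$. The condition in item 2 says that this number is at most one. We show that it is a threshold for all nonadaptive algorithms and find the rate beyond it.

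\paragraph{Optimal recovery.}
The sampling rates $m^{-s/d}$ in $L^2$ and $m^{-s/d+1/2}$ in $L^\infty$ are classical \cite{novaktriebel}. So are hidden bump functions \cite{novak}, partitions adapted to a known measure \cite{birman}, and sparse grids \cite{smolyak}. In our problem the relevant measures depend on the unknown function and on the policy. The proof of Theorem \ref{th:traj} combines an energy identity familiar from greedy interpolation \cite{wenzel} with online-to-batch conversion \cite{cesa}.

\paragraph{Distribution shift.}
The mismatch between sampled and visited states is a known difficulty in model-based control \cite{ross}. Regression rates under covariate shift have been expressed through assumed bounds on the masses of small balls \cite{kpotufe,pathak}. Recent minimax results for Sobolev-kernel reinforcement learning work with bounded occupation densities \cite{hu}. Here the densities grow exponentially in time, and the small-ball masses are derived from the dynamics. We use standard invariant cones and the covering argument of Douady and Oesterl\'e \cite{douady}.

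\subsection{Organization of the paper and notations}
The problem is formulated in \S\ref{sec:pre}. The concentration of trajectories is analyzed in \S\ref{sec:geo}. Lower bounds follow in \S\ref{sec:low}, matching upper bounds and an example in \S\ref{sec:up}, and conclusions in \S\ref{sec:con}.

\paragraph{Notations.}
$\B(y,\rho)$ is a closed Euclidean ball, $h^t$ is the $t$-th iterate of a map $h$, and $h^{-t}(\mathbb S)=\{x\in\X:h^t(x)\in\mathbb S\}$. We write $F_v=F(\cdot,v)$. Constants in $\lesssim$ and $\asymp$ are independent of the sample size, the time, the mesh, and the function being estimated. Constants in $O(\eps)$ depend only on $s$ and $d$. In any dimension, $\chi$ is a smooth $[0,1]$-valued function, supported in the unit ball and equal to $1$ on $\B(0,1/2)$.

\section{Preliminaries}\label{sec:pre}
\subsection{Kernels and kernel EDMD}
Let $\X\subset\R^d$ be compact and convex, with the origin in its interior. Let $\V\subset\R^p$ be a compact box with nonempty interior. Fix real numbers $s>d/2+1$ and $r>p/2$. The case $p=0$ means a single policy, and then $r/p:=\infty$. Let $\kappa_{\rm Sob}$ and $\varkappa$ be kernels whose RKHSs are $H^s(\X)$ and $H^r(\V)$, up to equivalent norms.

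\begin{fact}[Linear--Sobolev space \cite{tangye,tangRKBS}]\label{f:space}
The RKHS $\Hs$ of $\kappa(x,x')=(x^\top x')\kappa_{\rm Sob}(x,x')$ consists of the functions $g(x)=x^\top G(x)$ on $\X$ with $G\in H^s(\R^d)^d$. Its norm is equivalent to the infimum of $\|G\|_{H^s}$ over these representations.
\end{fact}
Consequently $|g(x)|\lesssim|x|\|g\|$ and $\|bg\|\lesssim\|b\|_{H^s(\R^d)}\|g\|$, and $\Hs$ embeds compactly in $C^1(\X)$. Put
\[
\mathcal H=[\Hs\otimes H^r(\V)]^d,
\]
with the norm of the product kernel $\kappa\varkappa$. If $T$ is bounded, then $F\in\mathcal H$, because $T^*$ maps the coordinate functions to the components of $F$. We use only this membership. For $F\in\mathcal H$, the map $v\mapsto F_v$ is continuous into $C^1(\X)$, and $\sup_v\|F_v\|_{C^1}\lesssim\|F\|$.

Given snapshots $y^{(i)}=F(x^{(i)},v^{(i)})$, the estimators of \cite{tang} have the form
\begin{equation}\label{eq:That}
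\hat T=\sum_{i,j}c_{ij}\,\big\langle\phi_{x^{(j)}}\otimes\varphi_{v^{(j)}},\,\cdot\,\big\rangle\,\phi_{y^{(i)}} .
\end{equation}
Kernel EDMD takes $[c_{ij}]$ to be the (pseudo)inverse of the Gram matrix. Pairing $\hat T(\phi_x\otimes\varphi_v)$ with the coordinate functions gives the \emph{state predictor} $\hat F(x,v)$, which is the minimum-norm interpolant of the data. The residual $e=F-\hat F$ is the orthogonal projection of $F$ onto the functions that vanish at the sampled pairs, so $\|e\|\le\|F\|$.

We need two further classical results.
\begin{fact}[Polynomial approximation \cite{dupont}, with Sobolev embedding]\label{f:poly}
Let $Q\subset\R^d$ be a cube of side $\rho$ and $G\in H^s(Q)$, with $s>d/2$. Some polynomial $P$ of degree less than $\lceil s\rceil$ satisfies $\sup_Q|G-P|\lesssim\rho^{s-d/2}|G|_{H^s(Q)}$. The seminorm is the top-order one, of Slobodeckij type if $s$ is not an integer.
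\end{fact}
\begin{fact}[Yamamoto \cite{yamamoto}]\label{f:yam}
Order the singular values $\varsigma_i$ and the eigenvalue moduli decreasingly. Then $\varsigma_i(A^n)^{1/n}\to|\lambda_i(A)|$ for every square matrix $A$.
\end{fact}

\subsection{Problem setting}
Call $h\in C^1(\X,\R^d)$ \emph{admissible} if $h(0)=0$, $h(\X)\subset\operatorname{int}\X$, $\det\D h\neq0$ on $\X$, the spectral radius of $\D h(0)$ is less than one, and every orbit in $\X$ converges to the origin.

\begin{assumption}\label{a:main}
The nominal family $F^\circ$ belongs to $\mathcal H$, and each $F^\circ_v$ is admissible. The known stage cost $\ell(x,v)$ has a continuous Hessian $\D_x^2\ell$ on $\X\times\V$, with $\ell(0,v)=0$, $\D_x\ell(0,v)=0$ and $\D_x^2\ell(0,v)\succ0$.
\end{assumption}
This assumption stands throughout. The true system lies in $\mathcal B_\delta=\{F:\|F-F^\circ\|_{\mathcal H}\le\delta\}$. We always take $\delta>0$ small enough that all these systems preserve $\X$ and are exponentially stable (see Remark \ref{r:unif}).

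Write $x_t=F_v^t(x)$ and $\psi(x,v)=\sum_{t\ge0}\ell(x_t,v)$. For predictions $\hat x_t$ and $\hat\psi$, define
\[
\Delta_1(x,v)=\sup_{t\ge0}|\hat x_t-x_t|,\qquad \Delta_2(x,v)=|\hat\psi(x,v)-\psi(x,v)|.
\]

\begin{definition}[Schemes and risk]
For each budget $m$, a \emph{scheme} evaluates $F$ at no more than $m$ pairs $(x,v)$ and returns measurable predictions. It may be randomized and adaptive, and it may know $F^\circ$ and $\delta$. It is \emph{offline} if the pairs are chosen without using the observed values. It is \emph{ungraded} if it is offline and the expected number of distinct sampled states in $\B(0,R)$ is at most $C_0(1+mR^d)$, for a constant $C_0$ and all $m,R$. For $w\in\{1,2\}$, its risk is
\[
\mathcal R_w(m,\delta)=\sup_{F\in\mathcal B_\delta}\ \mathbb E\,\sup_{v\in\V}\|\Delta_w(\cdot,v)\|_{L^2(\X)} .
\]
\end{definition}
Uniform grids and independent samples with a bounded density are ungraded. The risk averages over initial states and is uniform over policies, as is appropriate for policy optimization.

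\subsection{The exponents}
Let $A$ have eigenvalues with $1>|\lambda_1|\ge\dots\ge|\lambda_d|>0$. Put $\lambda=|\lambda_1|$ and $\sigma_i=\log|\lambda_i|/\log\lambda\ge1$. The index $\gamma=0$ will refer to ungraded schemes, and $\gamma=1$ to arbitrary offline schemes. Define
\begin{equation}\label{eq:theta}
\Theta(\tau)=\sum_{i=1}^d\min\{(\sigma_i-\gamma)\tau,1\}-\big(2w+\gamma(2s-d)\big)\tau,\qquad
\theta_{\gamma,w}(A)=\max_{\tau\ge0}\Theta(\tau).
\end{equation}
With $A_v=\D F^\circ_v(0)$, let
\[
\theta_{\gamma,w}=\max_{v\in\V}\theta_{\gamma,w}(A_v),\qquad
\beta_{\gamma,w}=\min\Big\{\frac{s-\theta_{\gamma,w}/2}{d},\ \frac rp-\frac12\Big\}.
\]
The maximum exists by continuity, and we call a maximizer a \emph{hardest policy}.

The function $\Theta$ is concave and vanishes at zero. For $(\gamma,w)=(0,1)$ and $d\ge2$, its slope is nonnegative before $\tau=1/\sigma_2$ and negative afterwards. For $\gamma=1$, its initial slope is $\sum_i\sigma_i-2(s+w)$. Hence
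\begin{equation}\label{eq:closed}
\theta_{0,1}(A)=d-1-\frac1{\sigma_2}\quad(d\ge2),\qquad
\theta_{1,w}(A)=0\iff|\det A|\ge|\lambda_1|^{2(s+w)} .
\end{equation}
For $d=1$, all four values of $\theta$ are zero.

The volume of initial states that reach a small ball will be measured by
\[
\Pi_t(\rho)=\prod_{i=1}^d\min\Big\{1,\frac{\rho}{|\lambda_i|^t}\Big\}=\min_{0\le k\le d}\frac{\rho^k}{|\lambda_1\cdots\lambda_k|^t}.
\]
For $c\ge1$ we have $\Pi_t(\rho)\le\Pi_t(c\rho)\le c^d\Pi_t(\rho)$. For $0<\eta<1$, direct substitution gives
\begin{equation}\label{eq:key}
\lambda^t=\eta^\tau,\quad\rho=\eta^{1+\gamma\tau}\quad\Longrightarrow\quad
\lambda^{2wt}\rho^{2s-d}\,\Pi_t(\rho)=\eta^{2s-\Theta(\tau)} .
\end{equation}

\section{Concentration of Closed-Loop Trajectories}\label{sec:geo}
In this section $h^\circ$ is admissible, and $\lambda,\sigma_i,\Pi_t$ refer to $A=\D h^\circ(0)$. Neighborhoods of $h^\circ$ are taken among the $C^1$ maps that fix the origin. No smooth linearization or nonresonance condition is needed.

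\subsection{An upper bound for every ball}
\begin{proposition}\label{p:ball}
For $0<\eps\le1/2$, put $q=\lambda^{1-\eps}$. There is an open neighborhood $\mathcal U$ of $h^\circ$ whose members preserve $\X$ and satisfy
\begin{align}
|h^t(x)-h^t(x')|&\lesssim q^t|x-x'|,\label{eq:lip}\\
\vol h^{-t}(\B(y,\rho))&\lesssim\lambda^{-\eps t}\,\Pi_t(\rho),\label{eq:ball}
\end{align}
uniformly in $h\in\mathcal U$, $t\ge0$, $x,x'\in\X$, $y\in\R^d$ and $\rho>0$.
\end{proposition}
\begin{proof}
Choose a norm $|\cdot|_*$ with $\|A\|_*<q$, and let $\zeta>0$ be small. Take a closed $|\cdot|_*$-ball $\mathbb O\subset\X$ about the origin on which $\|\D h^\circ-A\|<\zeta$. The relatively open sets $(h^\circ)^{-t}(\operatorname{int}\mathbb O)$ increase with $t$ and cover $\X$. By compactness, one of them, with index $t_0$, equals $\X$. All $h$ near $h^\circ$ therefore satisfy
\[
h(\X)\subset\X,\qquad h^{t_0}(\X)\subset\mathbb O,\qquad\|\D h-A\|\le\zeta\ \text{ on }\mathbb O,
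\]
and are $q$-contractions of $(\mathbb O,|\cdot|_*)$. This proves \eqref{eq:lip}.

We next prove \eqref{eq:ball} for initial states in $\mathbb O$. The minimum defining $\Pi_t(\rho)$ is attained at $k=\#\{i:|\lambda_i|^t>\rho\}$. The case $k=0$ is trivial. Otherwise $k=d$ or $|\lambda_k|>|\lambda_{k+1}|$. Split $\R^d=E\oplus E'$ into real $A$-invariant subspaces, with $E$ belonging to $\lambda_1,\dots,\lambda_k$, and let $P,P'$ be the projections. There are norms on these subspaces and numbers $a>a'\ge0$ such that $|Az|_E\ge a|z|_E$ on $E$ and $|Az|_{E'}\le a'|z|_{E'}$ on $E'$.

For small $\zeta$, every matrix $M$ with $\|M-A\|\le\zeta$ is thus invertible and preserves the cone
\[
\mathbb K=\{z:|P'z|_{E'}\le|Pz|_E\}.
\]
A $k$-dimensional subspace in $\mathbb K$ is the graph of a map $\Gamma:E\to E'$ of norm at most one. Since $PM(I+\Gamma)=A|_E+O(\zeta)$, we may also arrange that
\begin{equation}\label{eq:jac}
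|\det PM(I+\Gamma)|\ge\lambda^\eps|\lambda_1\cdots\lambda_k|.
\end{equation}
One choice of $\zeta$ serves all the finitely many $k$.

Fix a slice $\mathbb O\cap(z'+E)$ and two distinct points $x,x'$ in it. Then $h^t(x)-h^t(x')=M_t\cdots M_1(x-x')$, where each $M_j$ is an average of $\D h$ over a segment in $\mathbb O$. This is a nonzero vector of $\mathbb K$, so $P\circ h^t$ is injective on the slice. The tangent spaces of the successive images of the slice also lie in $\mathbb K$. By the chain rule and \eqref{eq:jac}, the Jacobian of $P\circ h^t$ on the slice is at least $\lambda^{\eps t}|\lambda_1\cdots\lambda_k|^t$. The part of the slice sent into $\B(y,\rho)$ therefore has $k$-volume $\lesssim\lambda^{-\eps t}\rho^k|\lambda_1\cdots\lambda_k|^{-t}$. Integration over $z'$ gives \eqref{eq:ball} on $\mathbb O$.

Finally, cover $\X$ by finitely many convex pieces, on each of which $\D h^\circ$ is close to a fixed invertible matrix. Every $h$ near $h^\circ$ is injective on each piece and has Jacobian bounded away from zero. Hence $\vol h^{-1}(\mathbb S)\lesssim\vol\mathbb S$ for all Borel sets $\mathbb S$. Applying this at most $t_0$ times extends \eqref{eq:ball} to $\X$.
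\end{proof}

\begin{remark}[Uniformity over policies]\label{r:unif}
The set $\{F^\circ_v:v\in\V\}$ is compact in $C^1$, so finitely many of these neighborhoods cover it. For some $\delta_1>0$, the $C^1$-ball of radius $\delta_1$ about any $F_v^\circ$ lies in one of them. This gives uniform constants on $\mathcal B_\delta$ for small $\delta$.
\end{remark}

\subsection{A ball that attains the bound}
\begin{proposition}\label{p:heavy}
Fix $\omega>0$ and $0<\eps\le1/2$, and put $\rho=\lambda^{\omega t}$. For all large $t$, there are a point $y$ and a Borel set $\mathbb S\subset\frac12\X$ such that
\[
\lambda^{(1+\eps)t}\le|y|\le\lambda^{(1-\eps)t},\qquad
(h^\circ)^t(\mathbb S)\subset\B(y,\rho),\qquad
\vol\mathbb S\ge\lambda^{\eps t}\Pi_t(\rho).
\]
\end{proposition}
\begin{proof}
Write $h=h^\circ$ and $\Lambda=\sum_i\max\{\omega-\sigma_i,0\}$, so that $\Pi_t(\rho)=\lambda^{\Lambda t}$. The ellipsoid $A^n\B(0,1)$ can be covered by $N\lesssim\prod_i\max\{1,\varsigma_i(A^n)\lambda^{-\omega n}\}$ balls of radius $\lambda^{\omega n}/4$. By Fact \ref{f:yam}, we can fix $n$ so that $N\le\lambda^{-(\Lambda+\eps/2)n}$. Choose a forward-invariant closed $|\cdot|_*$-ball $\mathbb O\subset\frac12\X$ about the origin, of diameter at most $\lambda^{\omega n}$, on which $\|\D(h^n)-A^n\|\le\lambda^{\omega n}/4$.

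Suppose that a subset of $\mathbb O$ contains $x$ and has diameter at most $a$. Its image under $h^n$ lies within distance $a\lambda^{\omega n}/4$ of $h^n(x)+aA^n\B(0,1)$. The image is therefore covered by $N$ compact subsets of $\mathbb O$ of diameter at most $a\lambda^{\omega n}$. Iterate this $j=\lfloor t/n\rfloor$ times. Since $h^t(\mathbb O)\subset h^{jn}(\mathbb O)$, the set $h^t(\mathbb O)$ is covered by at most $\lambda^{-(\Lambda+\eps/2)t}$ compact sets of diameter at most $\rho$.

By \eqref{eq:ball} with $\eps/2$, the initial states with $|h^t(x)|<\lambda^{(1+\eps)t}$ have volume $\lesssim\lambda^{\eps t/2}$. Remove them from $\mathbb O$. For large $t$, at least half of its volume remains. One of the covering sets then receives a set $\mathbb S$ of remaining states with
\[
\vol\mathbb S\ge\tfrac12\vol(\mathbb O)\,\lambda^{(\Lambda+\eps/2)t}\ge\lambda^{(\Lambda+\eps)t}.
\]
Take any $y\in h^t(\mathbb S)$. The upper bound on $|y|$ follows from \eqref{eq:lip} with $\eps/2$.
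\end{proof}

\section{Lower Bounds for Prediction and Policy Evaluation}\label{sec:low}
\subsection{Effect of an unobserved perturbation}
We perturb a closed loop $h$ to $(1-b)h$, where
\begin{equation}\label{eq:bump}
b(x)=b_0\,\chi\Big(\frac{x-y}{4\rho}\Big),\qquad 0<b_0\le\tfrac12 .
\end{equation}
For $\rho\le1$, scaling gives $\|b\|_{H^s(\R^d)}\lesssim b_0\rho^{d/2-s}$. Thus $b_0=c\rho^{s-d/2}$ yields a perturbation of norm $\lesssim c\|h\|$.

\begin{proposition}\label{p:two}
For each admissible $h^\circ$, there are a neighborhood $\mathcal U$ and $c_0>0$ with the following property. Let $F,\tilde F\in\mathcal B_\delta$ agree outside a set that the scheme, when run on $F$, samples with probability at most $1/2$. Suppose that $F_v=h\in\mathcal U$ and $\tilde F_v=(1-b)h$ for some $v$, where $b$ is given by \eqref{eq:bump} with $|y|\le c_0$ and $0<\rho\le c_0|y|$. Then, for all $t\ge0$,
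\begin{equation}\label{eq:two}
\mathcal R_w(m,\delta)^2\gtrsim b_0^2\,|y|^{2w}\,\vol h^{-t}(\B(y,2\rho)).
\end{equation}
\end{proposition}
\begin{proof}
Use $q$, $|\cdot|_*$ and $\mathbb O$ from the proof of Proposition \ref{p:ball}, with $\eps=1/2$. Both $h$ and $\tilde h=(1-b)h$ multiply the norm $|\cdot|_*$ of a point of $\mathbb O$ by at most $q$. For small $c_0$, the ball $\B=\B(y,4\rho)$ lies in $\mathbb O$ and $q\max_{\B}|\cdot|_*<\min_{\B}|\cdot|_*$. Hence no orbit of either map visits $\B$ twice.

Let $h^t(x)\in\B(y,2\rho)$. The two orbits from $x$ agree through time $t$. Their next states are $z=h^{t+1}(x)$ and $(1-b_0)z$, and afterwards both evolve under $h$. Since $A$ is invertible, $|z|\asymp|y|$. The trajectories therefore differ by $\gtrsim b_0|y|$ at time $t+1$.

Their costs differ by $\psi(z)-\psi((1-b_0)z)$, where $\psi=\sum_j\ell(h^j(\cdot),v)$. Choose $c>0$ such that $Q_v:=\D_x^2\ell(0,v)\succeq cI$ for all $v$. By \eqref{eq:lip}, we can differentiate termwise:
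\[
\D\psi(z)z=\sum_{j\ge0}\D_x\ell(h^j(z),v)\,\D(h^j)(z)z,
\]
and the $j$-th term has size $\lesssim q^{2j}|z|^2$. Fix $J$ so that the terms with $j>J$ contribute at most $c|z|^2/4$. Each remaining term equals $(A^jz)^\top Q_vA^jz+o(|z|^2)$, uniformly as $z\to0$ and $h\to h^\circ$. After shrinking $\mathcal U$, we obtain $\D\psi(z)z\ge c|z|^2/2$ on a fixed ball about the origin. For small $c_0$, integration from $(1-b_0)z$ to $z$ shows that the costs differ by $\gtrsim b_0|y|^2$.

Now run the scheme on $F$ and $\tilde F$ with the same internal randomness. With probability at least $1/2$, it sees the same data and returns the same predictions. On this event, the triangle inequality in $L^2(\X)$ shows that its two errors at $v$ sum to $\gtrsim b_0|y|^w(\vol h^{-t}(\B(y,2\rho)))^{1/2}$. Taking expectations proves \eqref{eq:two}.
\end{proof}

The case $t=0$ gives the usual static bounds.
\begin{proposition}\label{p:static}
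Every scheme satisfies $\mathcal R_w(m,\delta)\gtrsim m^{-\min\{s/d,\ r/p-1/2\}}$ for large $m$.
\end{proposition}
\begin{proof}
Run the scheme on $F=F^\circ$. Among any $2m$ disjoint sets, one is sampled with probability at most $1/2$. Fix $v_0$ in the interior of $\V$ and put $h^\circ=F^\circ_{v_0}$.

A fixed ball in $\{0<|y|\le c_0\}$ contains $2m$ disjoint balls of radius $4\rho\asymp m^{-1/d}$. Place \eqref{eq:bump} on one that is sampled with probability at most $1/2$. Take $b_0=c\rho^{s-d/2}$ with $c$ small, and $\tilde F=F^\circ-bh^\circ$. Then \eqref{eq:two} with $t=0$ gives $\mathcal R_w\gtrsim\rho^s$.

If $p\ge1$, fix $y$ and $\rho$ instead. A ball about $v_0$ on which $F^\circ_v\in\mathcal U$ contains $2m$ disjoint balls of radius $a\asymp m^{-1/p}$. Let $\B(v',a)$ be one that is sampled with probability at most $1/2$, and set
\[
\tilde F(x,v)=F^\circ(x,v)-c\,a^{r-p/2}\chi\Big(\frac{v-v'}a\Big)\chi\Big(\frac{x-y}{4\rho}\Big)F^\circ(x,v').
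\]
This lies in $\mathcal B_\delta$ for small $c$. At the policy $v'$, \eqref{eq:two} gives $\mathcal R_w\gtrsim a^{r-p/2}$.
\end{proof}

\subsection{Offline sampling}
A scheme that knows $F^\circ$ could sample the ball of Proposition \ref{p:heavy}. We therefore first move that ball into a gap of the design by a small change of the system.

\begin{theorem}[Lower bound around every nominal family]\label{th:lower}
Let Assumption \ref{a:main} hold, let $w\in\{1,2\}$, and fix any small $\delta>0$. For every ungraded scheme ($\gamma=0$) or offline scheme ($\gamma=1$), and every $\beta>\beta_{\gamma,w}$,
\[
\mathcal R_w(m,\delta)\ge m^{-\beta}\qquad\text{for all large }m.
\]
\end{theorem}
\begin{proof}
Proposition \ref{p:static} accounts for the term $r/p-1/2$. Let $v_*$ be a hardest policy and $h^\circ=F^\circ_{v_*}$. Fix $\tau>0$, with $\tau<1$ if $\gamma=0$. These values of $\tau$ suffice to approach the maximum in \eqref{eq:theta}, because $\Theta$ is continuous and, for $\gamma=0$, decreases on $[1,\infty)$.

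Fix $0<\eps\le\tau/2$, and put $\eta=m^{-1/d}$ and $t=\lceil\tau\log\eta/\log\lambda\rceil$. Apply Proposition \ref{p:heavy} with $\eps/\tau$ in place of $\eps$ and with $\omega=(1+\gamma\tau+3\eps)/\tau$. It gives $y,\rho,\mathbb S$ with
\begin{equation}\label{eq:scales}
\rho\asymp\eta^{1+\gamma\tau+3\eps},\qquad
\eta^{\tau+\eps}\lesssim|y|\lesssim\eta^{\tau-\eps},\qquad
\vol\mathbb S\gtrsim\eta^\eps\,\Pi_t(\rho).
\end{equation}
In particular, $|y|\to0$ and $\rho/|y|\to0$.

\emph{Finding a gap.} Let $c_1>0$ be a small constant. The ball $\B(y,c_1|y|)$ contains
\[
N\gtrsim(|y|/\rho)^d\gtrsim\eta^{-d(1-(1-\gamma)\tau)-2d\eps}
\]
disjoint balls of radius $4\rho$. For $\gamma=1$, it contains at most $m=\eta^{-d}$ sampled states. For $\gamma=0$, their expected number is at most $C_0(1+m(2|y|)^d)\lesssim\eta^{-d(1-\tau)-d\eps}$. Both quantities are $o(N)$. Hence, for large $m$, one of these balls, $\B(y',4\rho)$, is sampled with probability at most $1/2$. Since the scheme is offline, this probability does not depend on the system.

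\emph{Moving the trajectories into the gap.} The matrix $L=I+(y'-y)y^\top/|y|^2$ satisfies $Ly=y'$ and $\|L-I\|\le c_1$. By Fact \ref{f:space}, extend $h^\circ$ to $\R^d$ as $h^\circ(x)=G(x)x$ with $G\in H^s(\R^d)^{d\times d}$. Define
\[
h=L\circ h^\circ\circ L^{-1},\qquad F=F^\circ+h-h^\circ,\qquad\tilde F=F-bh,
\]
where $b$ is the bump \eqref{eq:bump} centered at $y'$, with $b_0=c_2\rho^{s-d/2}$. The added terms do not depend on $v$.

As $L\to I$, we have $LG(L^{-1}\cdot)L^{-1}\to G$ in $H^s(\R^d)$. Indeed, this holds for Schwartz functions, and the operators involved are uniformly bounded. We can therefore fix $c_1,c_2$, independently of $m$, so that $F,\tilde F\in\mathcal B_\delta$, the map $h$ lies in the neighborhood of Proposition \ref{p:two}, and $L(\frac12\X)\subset\X$.

Now $F_{v_*}=h$ and $h^t(L\mathbb S)\subset L\B(y,\rho)\subset\B(y',2\rho)$. Combining \eqref{eq:two}, \eqref{eq:scales} and \eqref{eq:key},
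\begin{equation}\label{eq:final}
\mathcal R_w^2\gtrsim\rho^{2s-d}|y|^{2w}\vol\mathbb S\gtrsim\eta^{2s-\Theta(\tau)+O(\eps)} .
\end{equation}
Choose $\Theta(\tau)$ close to $\theta_{\gamma,w}$, and then choose $\eps$ small.
\end{proof}

\begin{remark}[Knowledge of the policies]
The two systems in this proof arise from plants of the form $f(x,a)+\xi(x)$ under the original policies. The limit $(s-\theta_{\gamma,w}/2)/d$ therefore remains when the policies and the effect of the input are known exactly. Only the term $r/p-1/2$ uses the black-box treatment of $v$.
\end{remark}

For the lifted predictor $\hat\phi_x^{t+1}=\hat T(\hat\phi_x^t\otimes\varphi_v)$, $\hat\phi^0_x=\phi_x$, of \cite{tang}, the loss occurs at the nominal system itself, however smooth it is.
\begin{proposition}
Let the data come from $F^\circ$, with the pairs $(x^{(i)},v^{(i)})$ drawn from a fixed bounded density, and let $\beta>(s-\theta_{0,1}/2)/d$. With probability tending to one, there are $g\in\Hs$ with $\|g\|\le1$, a policy $v$ and a time $t\ge1$ such that every estimator \eqref{eq:That} satisfies
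\[
\int_\X\big|\langle g,\hat\phi_x^t\rangle-g(x_t)\big|^2\,\mathrm dx\ge m^{-2\beta}.
\]
\end{proposition}
\begin{proof}
Take $v_*,t,y,\rho,\mathbb S$ from \eqref{eq:scales} with $(\gamma,w)=(0,1)$. By \eqref{eq:ball} at time one and Remark \ref{r:unif}, the probability that some successor $y^{(i)}$ lies in $\B(y,4\rho)$ is $\lesssim m\rho^d\to0$. Put $g(x)=b(x)y^\top x/|y|$, with $b_0=c\rho^{s-d/2}$ and $c$ small. If $g$ vanishes at all successors, it is orthogonal to the range of $\hat T$, so the prediction is zero. But $g(x_t)\gtrsim\rho^{s-d/2}|y|$ for $x\in\mathbb S$, and the computation in \eqref{eq:final} applies.
\end{proof}

\subsection{Adaptive sampling over a policy class}
An adaptive scheme could first learn the matrix $L$ used above. In a policy class, however, a change of policy can take the place of $L$. Let $E_v$ be the real spectral subspace of $A_v$ belonging to its eigenvalues of largest modulus.

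\begin{theorem}[No gain from adaptivity]\label{th:adaptive}
Let Assumption \ref{a:main} hold with $F^\circ(x,v)=A_vx$, and let $v_*$ attain $\theta_{1,w}$. Suppose that $\bigcup_{v\in\V_0}E_v$ has nonempty interior for every neighborhood $\V_0$ of $v_*$ in $\V$. Then, for any small $\delta>0$, every scheme satisfies $\mathcal R_w(m,\delta)\ge m^{-\beta}$ for each $\beta>\beta_{1,w}$ and all large $m$.
\end{theorem}
\begin{proof}
The policy term is again covered by Proposition \ref{p:static}. Define $\tau,\eps,\eta,t,\rho$ as in Theorem \ref{th:lower} with $\gamma=1$, and put $\eps'=\eps/\tau$. The eigenvalues $\lambda_i$ are those of $A_{v_*}$. Take $\eps$ so small that none has modulus $\lambda^{1+\eps'}$. On a sufficiently small neighborhood $\V_0$ of $v_*$,
\begin{equation}\label{eq:linear}
|A_v^{-t}y|\lesssim\lambda^{-(1+\eps')t}|y|\quad(y\in E_v),\qquad
\prod_{i\le k}\varsigma_i(A_v^t)\lesssim\lambda^{-\eps't}|\lambda_1\cdots\lambda_k|^t\quad(k\le d).
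\end{equation}
The first bound follows by integrating $z^{-t}(zI-A_v)^{-1}y$ over the boundary of the annulus $\lambda^{1+\eps'}<|z|<1$, where the resolvents are uniformly bounded. The second follows by using a norm adapted to the $k$-th exterior power of $A_{v_*}$, whose spectral radius is $|\lambda_1\cdots\lambda_k|$. We also require that $F^\circ_v$, for $v\in\V_0$, lie in the neighborhood of $F^\circ_{v_*}$ given by Proposition \ref{p:two}.

The cone $\bigcup_{v\in\V_0}E_v$ contains a closed ball that avoids the origin. Dilate this ball by $R=c\lambda^{(1+\eps')t}\asymp\eta^{\tau+\eps}$. The result contains $\gtrsim(R/\rho)^d\asymp m^{1+2\eps}$ disjoint balls of radius $4\rho$. When the scheme is run on $F^\circ$, one of them, $\B(y,4\rho)$, is sampled with probability at most $1/2$. We have $|y|\asymp R$, and $y\in E_{v'}$ for some $v'\in\V_0$.

For small $c$, the first bound in \eqref{eq:linear} shows that
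\[
\mathbb S=A_{v'}^{-t}y+\{z:|z|\le c,\ |A_{v'}^tz|\le\rho\}
\]
lies in $\X$. This set is mapped into $\B(y,\rho)$ by $A_{v'}^t$. The singular value decomposition and the second bound give
\[
\vol\mathbb S\gtrsim\prod_i\min\{1,\rho/\varsigma_i(A_{v'}^t)\}\gtrsim\eta^\eps\,\Pi_t(\rho).
\]
Apply Proposition \ref{p:two} at the policy $v'$ to $F=F^\circ$ and $\tilde F(x,v)=F^\circ(x,v)-b(x)A_{v'}x$, with $b_0=c_2\rho^{s-d/2}$. This gives \eqref{eq:final} again.
\end{proof}

\section{Learning at the Optimal Rates}\label{sec:up}
We now use the predictions $\hat x_t=\hat F_v^t(x)$ and $\hat\psi=\sum_t\ell(\hat x_t,v)$, where $\hat F$ is the kernel EDMD state predictor. We call this method \emph{iterated kernel EDMD}.

\subsection{Sampling the state space}
Let $Q$ be a dyadic cube of side $\rho\le1$ that meets $\X$, and let $3Q$ be its concentric triple. By convexity, $\X\cap3Q$ contains an axis-parallel cube of side $c\rho$, where $c>0$ depends only on $\X$. Reducing $c$, we can take this cube at distance at least $c\rho$ from the origin. Let $\mathbb Z_Q$ be its uniform tensor grid of $(\lceil s\rceil+1)^d$ points.

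By scaling, $\sup_{3Q}|P|\lesssim\max_{\mathbb Z_Q}|P|$ for polynomials of degree at most $\lceil s\rceil$. Suppose that $g=x^\top G$ vanishes on $\mathbb Z_Q$, and approximate $G$ on $3Q$ by the polynomial vector $P$ of Fact \ref{f:poly}. The polynomial $x^\top P$ equals $-x^\top(G-P)$ on $\mathbb Z_Q$. Therefore
\begin{equation}\label{eq:local}
\sup_{Q\cap\X}|g|\lesssim\Big(\sup_{x\in3Q}|x|\Big)\rho^{s-d/2}|G|_{H^s(3Q)} .
\end{equation}
For cubes of one size, bounded overlap gives $\sum_Q|G|^2_{H^s(3Q)}\lesssim\|G\|^2_{H^s(\R^d)}$.

Let $R_0=\max_\X|x|$. Define $\X_n$ as the union of the sets $\mathbb Z_Q$ over all integers $0\le j\le2\gamma sn$ and all dyadic cubes $Q$ of side $2^{-n-j}$ that meet $\X\cap\B(0,2^{-j}R_0)$. Each $j$ contributes $\lesssim2^{nd}$ points. For $\gamma=0$ the mesh is uniform, and for $\gamma=1$ it is refined geometrically toward the origin.

\begin{proposition}[Residuals along trajectories]\label{p:res}
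In the setting of Proposition \ref{p:ball}, let $h\in\mathcal U$ and define
\[
N_h(g)=\sum_{t\ge0}q^{(w-1)t}\|g\circ h^t\|_{L^2(\X)} .
\]
Then $N_h(g)\lesssim\|g\|$ for all $g\in\Hs$. If $g$ vanishes on $\X_n$ and $\eta=2^{-n}$, then
\[
\sup_\X|g|\lesssim\eta^{s-d/2}\|g\|,\qquad N_h(g)\lesssim\eta^{s-\theta_{\gamma,w}(A)/2-O(\eps)}\|g\| .
\]
\end{proposition}
\begin{proof}
The first claim follows from $|g(h^t(x))|\lesssim q^t\|g\|$, and the uniform bound follows from \eqref{eq:local} with $j=0$. For the last claim we may assume $n\ge1$. Write $\lambda^t=\eta^\tau$. Since $q\le\lambda^{1/2}$, the times with $\tau\ge2s$ contribute $\lesssim\eta^s\|g\|$ in total.

There are $\lesssim n$ other times. For each of them, \eqref{eq:lip} and $q^t\ge2^{-2sn}$ provide an integer $0\le j\le2\gamma sn$ with $2^{-j}\asymp q^{\gamma t}$ and $h^t(\X)\subset\B(0,2^{-j}R_0)$. Every dyadic cube of side $\rho=2^{-j}\eta$ that meets $h^t(\X)$ thus satisfies \eqref{eq:local}. Summing over these cubes and using \eqref{eq:ball},
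\begin{align*}
q^{2(w-1)t}\|g\circ h^t\|_{L^2}^2
&\le q^{2(w-1)t}\sum_Q\vol h^{-t}(Q)\,\sup_{Q\cap\X}|g|^2\\
&\lesssim q^{2(w-1)t}(q^t+\rho)^2\rho^{2s-d}\,\lambda^{-\eps t}\,\Pi_t(\rho)\,\|g\|^2 .
\end{align*}
Here $\lambda^{-\eps t}\le\eta^{-2s\eps}$, so replacing $q$ by $\lambda$ costs a factor $\eta^{-O(\eps)}$.

If $\gamma=1$ or $\tau\le1$, then $\rho\lesssim q^t$, and \eqref{eq:key} bounds the last expression by $\eta^{2s-\Theta(\tau)-O(\eps)}\|g\|^2$, up to a constant. If $\gamma=0$ and $\tau>1$, we use $\Pi_t\le1$ and obtain the exponent $2w+2s-d-O(\eps)=2s-\Theta(1)-O(\eps)$. Take square roots and sum, absorbing the factor $n$ into $\eta^{-\eps}$.
\end{proof}

\subsection{Offline learning over the policy class}
Let $\V_k$ be the uniform grid on $\V$ with $2^{\lceil kd/p\rceil}$ intervals per side. For $p=0$, let $\V_k=\V$. These grids are nested and have $\lesssim2^{kd}$ points. We sample on the sparse grid
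\[
\mathbb D_n=\bigcup_{k=0}^n\X_{n-k}\times\V_k,\qquad\#\mathbb D_n\le C(n+1)^22^{nd},
\]
where $n$ is the largest integer for which the last bound is at most $m$. Then $m/\log^2m\lesssim2^{nd}\lesssim m$. The design uses no knowledge of $F^\circ$.

For $\gamma=0$, this design is ungraded. Indeed, $\X_k$ has no point in $\B(0,R)$ unless $R\ge c2^{-k}$, and in that case it has $\lesssim(2^kR)^d$ points there. The total over $k\le n$ is $\lesssim mR^d$.

\begin{theorem}[Matching upper bound]\label{th:upper}
Let Assumption \ref{a:main} hold, with $\gamma\in\{0,1\}$ and $w\in\{1,2\}$. For every $\beta<\beta_{\gamma,w}$, there is $\delta>0$ such that iterated kernel EDMD on $\mathbb D_n$ satisfies
\[
\mathcal R_w(m,\delta)\le m^{-\beta}\qquad\text{for all large }m.
\]
\end{theorem}
\begin{proof}
\emph{Decomposition of the residual.} Put $\nu=r/p-1/2$. Let $S_k$ be the orthogonal projection onto $\operatorname{span}\{\varphi_v:v\in\V_k\}$, and let $S_{-1}=0$. For $p\ge1$, the argument for \eqref{eq:local}, without the factor $x$, bounds a function vanishing on $\V_k$ by $\lesssim2^{-kd\nu}$ times its $H^r$ norm. By duality, $\sup_v\|(I-S_k)\varphi_v\|\lesssim2^{-kd\nu}$.

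Split $e=F-\hat F$, componentwise, as $e=\sum_{k=0}^{n+1}e_k$, where
\[
e_k=\big(I\otimes(S_k-S_{k-1})\big)e\quad(k\le n),\qquad e_{n+1}=\big(I\otimes(I-S_n)\big)e .
\]
Then $\|e_k(\cdot,v)\|\lesssim2^{-kd\nu}\|e\|$. For $k\le n$, the function $e_k(\cdot,v)$ is a linear combination of the $e(\cdot,v')$ with $v'\in\V_k$, so it vanishes on $\X_{n-k}$. If $p=0$, only $e_0$ is present. Applying Proposition \ref{p:res} to each term gives
\begin{align}
\sup_{\X\times\V}|e|&\lesssim n\,2^{-nd(\min\{s/d,\,r/p\}-1/2)}\|e\|,\label{eq:sup}\\
N_h(e(\cdot,v))&\lesssim n\,2^{-nd(\beta_{\gamma,w}-O(\eps))}\|e\|.\label{eq:N}
\end{align}
Here $h$ is any map in one of the finitely many neighborhoods of Remark \ref{r:unif}. Both bounds hold for every $e\in\mathcal H$ that vanishes on $\mathbb D_n$.

\emph{Propagation.} The functions $e(\cdot,v)$ are bounded in $\Hs$ and tend to zero uniformly by \eqref{eq:sup}. By the compact embedding, they tend to zero in $C^1$, uniformly in $v$ and $F\in\mathcal B_\delta$. For small $\delta$ and large $n$, the maps $h=F_v$ and $\hat h=\hat F_v$ therefore lie in a common neighborhood of Remark \ref{r:unif}. Telescoping and \eqref{eq:lip} give
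\begin{equation}\label{eq:prop}
|\hat x_t-x_t|\le\sum_{j<t}\big|\hat h^{t-1-j}(\hat h(x_j))-\hat h^{t-1-j}(h(x_j))\big|
\lesssim\sum_{j<t}q^{t-j}|e(x_j,v)| .
\end{equation}
Also $|x_t|+|\hat x_t|\lesssim q^t$, and so $|\ell(\hat x_t,v)-\ell(x_t,v)|\lesssim q^t|\hat x_t-x_t|$. For both values of $w$, it follows that
\[
\Delta_w(x,v)\lesssim\sum_{j\ge0}q^{(w-1)j}|e(x_j,v)| .
\]
Minkowski's inequality gives $\|\Delta_w(\cdot,v)\|_{L^2}\lesssim N_h(e(\cdot,v))$. The theorem follows from \eqref{eq:N} and $\|e\|\le\|F\|$, with $\eps$ chosen small at the outset.
\end{proof}

\begin{remark}[Controller synthesis]
Let $J(v)=\int_\X\psi(x,v)\,\mathrm dx$, and let $\hat v$ minimize the corresponding estimate $\hat J$. Then $J(\hat v)-\min J\le2\sup_v|\hat J-J|\lesssim m^{-\beta}$ in the setting of Theorem \ref{th:upper} with $w=2$. Our lower bounds concern prediction and evaluation, and we do not claim that this suboptimality bound is sharp.
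\end{remark}

\subsection{Learning from trajectories}
Let $\mathbb P$ be any probability distribution on $\X\times\V$ from which trajectories can be launched. First sample $\mathbb D_n$ with $\gamma=0$. Then draw $K$ uniformly from $\{0,\dots,M-1\}$, where $M=2^{nd}$. Record the first $n^2$ transitions of $K$ independent trajectories with $(x,v)\sim\mathbb P$, and apply iterated kernel EDMD to all the snapshots. Their number is $\lesssim n^22^{nd}$, so we can again take $2^{nd}\asymp m/\log^2m$.

\begin{theorem}[Reconciled error from trajectory data]\label{th:traj}
Let Assumption \ref{a:main} hold and let $\delta$ be small. For $w\in\{1,2\}$, every $\beta<\min\{s/d,r/p\}$ and all large $m$, this scheme satisfies
\[
\sup_{F\in\mathcal B_\delta}\mathbb E\int\Delta_w(x,v)^2\,\mathrm d\mathbb P(x,v)\le m^{-2\beta}.
\]
\end{theorem}
\begin{proof}
Consider $M$ independent trajectories $(x_t^{[i]},v^{[i]})$, and let $e^{[i]}$ be the residual after $\mathbb D_n$ and the first $i$ of them have been used. The $e^{[i]}$ are orthogonal projections of $F$ onto decreasing subspaces. Hence
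\[
\sum_{i<M}\|e^{[i]}-e^{[i+1]}\|^2\le\|F\|^2 .
\]
The difference $e^{[i]}-e^{[i+1]}$ vanishes on $\mathbb D_n$ and equals $e^{[i]}$ at the sampled pairs of trajectory $i+1$. With $\alpha=\min\{s/d,r/p\}$, \eqref{eq:sup} therefore gives
\[
\sum_{i<M}\max_{t<n^2}\big|e^{[i]}(x_t^{[i+1]},v^{[i+1]})\big|^2\lesssim n^2M^{1-2\alpha}.
\]
Trajectory $i+1$ is independent of $e^{[i]}$. Taking expectations and dividing by $M$,
\[
\mathbb E\int\max_{t<n^2}|e^{[K]}(x_t,v)|^2\,\mathrm d\mathbb P\lesssim n^2M^{-2\alpha}.
\]
For $t\ge n^2$, we have $|e^{[K]}(x_t,v)|\lesssim|x_t|\lesssim q^{n^2}$, which is smaller than any fixed negative power of $M$ for large $n$. The proof of \eqref{eq:prop} applies with $\eps=1/2$, since $e^{[K]}$ vanishes on $\mathbb D_n$ and has norm at most $\|F\|$. It gives $\Delta_w\lesssim\sup_t|e^{[K]}(x_t,v)|$, which completes the proof.
\end{proof}
For one policy and uniform initial states, the exponent $s/d$ is optimal by Proposition \ref{p:static}.

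\subsection{Example: Pole placement for a second-order plant}
Take $x^+=(x_2,a)$ on $\X=[-2,2]\times[-1,1]$, where subscripts now denote components, with the policies
\[
u(x|v)=(v_1+v_2)x_2-v_1v_2x_1,\qquad v\in\V=[\tfrac14,\tfrac12]\times[2^{-11},2^{-10}].
\]
The closed-loop poles are $v_1$ and $v_2$, and $|u|<1$ on $\X$. Assumption \ref{a:main} thus holds with $\ell=|x|^2+u^2$. Choose $s=5/2$ and $r=7/2$.

The ratio $\sigma_2$ is largest at $v_*=(\frac12,2^{-11})$, where it equals $11$. From \eqref{eq:theta} and \eqref{eq:closed}, $\theta_{0,1}=10/11$ and $\theta_{1,1}=1-2s/(\sigma_2-1)=1/2$. The slow subspace is spanned by $(1,v_1)$, so Theorem \ref{th:adaptive} applies. The optimal exponents of trajectory prediction, over small nonlinear perturbations of this family, are as follows.
\begin{center}
\begin{tabular}{l|ccc}
\hline
 & Ungraded & Best offline & Best adaptive\\
\hline
The policy $v_*$ alone & $45/44$ & $9/8$ & $5/4$\\
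All policies in $\V$ & $45/44$ & $9/8$ & $9/8$\\
\hline
\end{tabular}
\end{center}
For comparison, the exponent stated in \cite{tang} for the uniform error is $3/8$ here. The last column shows a cost of evaluating a class of policies. It persists for every $r\ge7/2$, so a smoother policy kernel does not remove it.

\section{Conclusion}\label{sec:con}
For noise-free data and $s>d/2+1$, we have determined the offline minimax exponents of mean-square trajectory and cost prediction near every nondegenerate stable family. The nominal dynamics enter only through the ratios of the closed-loop decay rates. Refinement near the equilibrium reduces the loss caused by the concentration of trajectories, and removes it exactly under the determinant condition in \eqref{eq:closed}. Trajectory data remove it for one policy, but the example shows that no data can do so uniformly over some policy classes.

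The exponents are local, and they refer to balls in the kernel norm rather than in a H\"older norm. The upper bounds iterate the predictor in state space, and we do not know whether the lifted iteration of $\hat T$ attains them. The adaptive exponent for a general policy class, and the effect of measurement noise, also remain open.

\end{document}
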